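# A Game-Theoretic Analysis of Adversarial Classification with General-Sum Payoffs and Many Attacker Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier that screens for attacks faces opponents who adapt to it. Dritsoula, Loiseau and Musacchio found all Nash equilibria of a game that models this situation, and Roussillon and Loiseau extended the analysis to several attacker types. Both works assume that a detection is worth to the defender what it costs the attacker, which makes the game equivalent to a zero-sum game.

We remove this assumption. With $m$ attacker types, $n$ attack vectors and arbitrary positive detection costs and gains, we show that the equilibrium detection rules form a complete lattice, and we find all equilibria in polynomial time for each fixed $m$. We give necessary and sufficient conditions on the costs and gains for equilibria to be always interchangeable, and for them to be generically unique. By reductions to recent fixed-point algorithms, we compute an exact equilibrium in quasi-polynomial time for any $m$, and both extreme equilibria in polynomial time when each type has a constant detection cost. Once the costs vary by an arbitrarily small amount, deciding whether a second equilibrium rule exists is NP-complete. Under the Exponential Time Hypothesis, the exponent of our enumeration algorithm is optimal up to a constant factor.

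## I. Introduction

Spam filters, fraud detectors and intrusion detection systems all sort observed behavior into two classes, normal and malicious. The malicious samples are chosen by opponents who want to be misclassified, but who also want their attacks to pay. Game theory offers a way to design a classifier with this tradeoff in mind.

Dritsoula, Loiseau and Musacchio [1] solved a game of this kind in which the defender may use any classifier. Their main theorem [1, Theorem 2] describes and computes all Nash equilibria (NE). The defender applies a random threshold to the attacker's reward, and the attacker imitates normal behavior on the most rewarding attacks. The model has a single attacker type, a constant detection cost, and a detection gain for the defender equal to that cost.

Roussillon and Loiseau [2] lifted the first two restrictions and kept the third. The third is what turns the game into a linear program, and it often fails. A blocked phishing message costs its sender little, while the value of blocking it depends on who sent it and what it contained.

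In this paper, the attacker's detection cost and the defender's detection gain are unrelated positive functions of the type and the attack. We extend the main theorem of [1] to this model and determine which of its conclusions survive.

1. First, random thresholds and imitation survive in every game. The equilibrium detection rules also form a complete lattice, so one equilibrium is best for all attacker types at once and one is worst.
2. Second, equilibria are interchangeable for all rewards and false alarm costs if and only if the costs and gains satisfy a sign condition on cycles, which we call concordance. A weak form of this condition characterizes generic uniqueness.
3. Third, all equilibria can be found in polynomial time for any fixed number of types. For any number of types, one exact equilibrium can be found in quasi-polynomial time. If each type has a constant detection cost, both extreme equilibria can be found in polynomial time.
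4. Finally, finding all equilibria cannot be made polynomial in the number of types. There can be exponentially many, and deciding whether a second equilibrium rule exists is NP-complete even for nearly constant detection costs.

### A. Related Work

*a) Adversarial classification:* The subject goes back to Dalvi et al. [3]. Brückner et al. [4] study nonzero-sum games over a fixed family of classifiers, and Yasodharan and Loiseau [5] study error exponents in a hypothesis testing game. The closest work to ours is [2], which introduced the score used in Section III and computes an equilibrium by linear programming. We claim no novelty for that score. The equilibrium analyses of [1] and [2] rest on a minimax property, which does not hold in our model.

*b) Security games:* Korzhyk et al. [6] prove interchangeability in security games with one attacker who attacks one target. Li et al. [7] treat Bayesian security games, and Conitzer [8] reports that generic games of this kind appear to have interchangeable equilibria. These models have a resource budget in place of false alarm costs, and the defender's payoff does not depend on the attacker's type. In our model, that independence is one way to obtain weak concordance.

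*c) Markets and fixed points:* Lattices of equilibrium prices are classical in matching markets [9]. Our Lemma 1 is a form of the unified gross substitutes property of Galichon et al. [10]. Their sublattice theorem also needs a nonreversal condition, which we do not have, so we conclude in the manner of Tarski [11]. Concordance is in the spirit of the sign conditions for convex solution sets of complementarity problems [12] and for injectivity [13]. The labels in Lemma 4 are a standard device from generalized network flows. The fixed-point algorithms of [14] and [15], [16] are used as black boxes, and only in Theorem 3.

Hardness is known for a second equilibrium of a general bimatrix game [17], for least fixed points of general monotone maps [18], and for linear equations with min and max operators [19]. Our reduction uses two-rail encoding, as in monotone circuit complexity [20], and the grouping argument behind lower bounds for $k$-SUM [21].

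Section II presents the game, and Section III derives the threshold form of the equilibria. Section IV contains the main result (Theorem 2) and its computational counterparts (Theorems 3 and 4). Section V works out an example and Section VI concludes. The longer proofs are in the Appendix.

**Notational Conventions:** Vectors are compared coordinatewise, and $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum. We write $t^+=\max(t,0)$, $\mathbf 1$ for the all-ones vector, and $\|\cdot\|$ for the maximum norm. In algorithmic statements the data are rational and $L$ is their total encoding length.

## II. The Classification Game

An agent is a non-attacker with probability $p_0>0$, and an attacker of type $i\in\{1,\dots,m\}$ with probability $p_i>0$. The agent produces an *attack vector* in a set $\mathcal V$ of size $n$. The non-attacker draws it from a fixed distribution $P_N$, while type $i$ draws it from a distribution $\alpha_i$ of his choice. At the same time, the defender picks a possibly random classifier $\mathcal V\to\{0,1\}$. The payoffs are as follows.

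| Agent playing $v$ | Payoff to | $v$ not flagged | $v$ flagged |
|---|---|---|---|
| type $i$ | attacker | $R_{iv}$ | $R_{iv}-c_{iv}$ |
| type $i$ | defender | $-D_{iv}$ | $-D_{iv}+g_{iv}$ |
| non-attacker | defender | $0$ | $-c_{\rm fa}(v)$ |

The numbers $R_{iv}$ and $D_{iv}$ are real, while $c_{iv}$, $g_{iv}$, $c_{\rm fa}(v)$ and $P_N(v)$ are positive.

Expected payoffs depend on the defender's strategy only through the *detection function* $\pi\in[0,1]^{\mathcal V}$, where $\pi_v$ is the probability that $v$ is flagged. Every $\pi$ is attained by drawing $t$ uniformly from $(0,1)$ and flagging the vectors with $\pi_v\ge t$. As in [1], [2], we therefore identify her strategy with $\pi$. Put
$$b_{iv}=p_ig_{iv},\qquad f_v=p_0c_{\rm fa}(v)P_N(v),\qquad \ell_v(\alpha)=\sum_i b_{iv}\alpha_{iv}.$$
We call $\ell_v(\alpha)$ the *load* of $v$. Up to a term free of $\pi$, the defender's expected payoff is $\sum_v\pi_v(\ell_v(\alpha)-f_v)$.

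A profile $\alpha$ is a *response* to $\pi$ if each $\alpha_i$ is supported on the maximizers of $R_{iv}-c_{iv}\pi_v$.

**Definition 1 (Nash equilibrium).** The pair $(\alpha,\pi)$ is a NE if $\alpha$ is a response to $\pi$ and, for every $v$,
$$\pi_v>0\ \Rightarrow\ \ell_v(\alpha)\ge f_v, \tag{1}$$
$$\pi_v<1\ \Rightarrow\ \ell_v(\alpha)\le f_v. \tag{2}$$
We then call $\pi$ an *equilibrium detection function*.

Conditions (1) and (2) say that $\pi$ is a best response to $\alpha$. The game is thus specified by $(R,c,b,f)$, and all positive $b$ and $f$ can occur.

### A. Model discussion and limitations

The model of [2] is the case $g=c$. The model of [1] has in addition $m=1$ and constant $c$ and $c_{\rm fa}$. Full support of $P_N$ is also assumed in [1, Theorem 2], after vectors of equal reward are merged.

We keep the assumptions that the game is played once and that its parameters are common knowledge. Our running times refer to an explicit list of the attack vectors.

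## III. Justification of Threshold Strategies

For a candidate vector $u\in\mathbb R^m$ of attacker payoffs, define the *scores* and their envelope, following [2]:
$$s_{iv}(u)=\frac{R_{iv}-u_i}{c_{iv}},\qquad \pi^u_v=\max_i s_{iv}(u)^+ .$$
When $\pi^u\le\mathbf 1$, let $A(u)$ be the polytope of profiles $\alpha$ that satisfy (1) and (2) for $\pi^u$ and have $\alpha_{iv}=0$ whenever $s_{iv}(u)<\pi^u_v$.

**Theorem 1.** *The pair $(\alpha,\pi)$ is a NE with attacker payoffs $u$ if and only if $\pi=\pi^u\le\mathbf 1$ and $\alpha\in A(u)$. At each vertex of $A(u)$, all but at most $m$ vectors $v$ are either unused, or used by a single type $i$ with probability*
$$\alpha_{iv}=\frac{p_0\,c_{\rm fa}(v)}{p_i\,g_{iv}}\,P_N(v). \tag{3}$$

Thus the defender applies a uniform random threshold to the largest score. The types divide the flagged region among themselves, and each imitates a reweighted non-attacker on his part. In the model of [1], the score is $(R(v)-u)/c_{\rm d}$, where $c_{\rm d}$ is the detection cost, and we recover the interior weights of both players in [1, Theorem 2].

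*Proof.* The profile $\alpha$ is a response to $\pi$ with payoffs $u$ exactly when $s_{iv}(u)\le\pi_v$ for all $i,v$, with equality whenever $\alpha_{iv}>0$. This gives the "if" part, and shows that $\pi\ge\pi^u$ at a NE. If $\pi_v>0$ at a NE, then some type uses $v$ by (1), so $\pi_v=\pi_v^u$. This gives the "only if" part.

Now write $A(u)$ in standard form, with one equation for each type, one for each vector, and a slack variable for each $v$ with $\pi^u_v\in\{0,1\}$. A vertex has at most $m+n$ positive variables. Each variable belongs to one vector, and each vector has a positive variable because $f_v>0$. So at most $m$ vectors have more than one. Any other vector is unused or has $b_{iv}\alpha_{iv}=f_v$ for a single $i$, which is (3). ∎

## IV. Nash Equilibrium Analysis

We now study the set of all equilibria. Its shape depends on how $b$ and $c$ compare along cycles of the complete bipartite graph on types and vectors.

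A *cycle* is a sequence $\gamma=(i_1,v_1,\dots,i_k,v_k)$ of distinct types and distinct vectors, indexed modulo $k$. It is *trivial* if $k=1$. For a positive matrix $a$, put
$$a(\gamma)=\prod_{t=1}^k\frac{a_{i_tv_t}}{a_{i_{t+1}v_t}} .$$
Trivial cycles have ratio $1$, and reversing a cycle inverts its ratio.

**Definition 2 (Concordance).** The pair $(b,c)$ is *concordant* if $\ln b(\gamma)$ and $\ln c(\gamma)$ have the same sign in $\{-,0,+\}$ for every cycle $\gamma$. It is *weakly concordant* if their product is nonnegative for every $\gamma$.

The priors play no role here, since $b(\gamma)=g(\gamma)$. The following cases are immediate.

- Every game with one type is concordant.
- A game with $g_{iv}=x_iy_vc_{iv}^{\theta}$ and $\theta>0$ is concordant. This includes the games of [2].
- A game with two types is concordant exactly when $g_{1v}/g_{2v}$ and $c_{1v}/c_{2v}$ rank the vectors in the same way, ties included.
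- A game in which $c$ or $g$ has the product form $x_iy_v$ is weakly concordant.

Our main result is the following.

**Theorem 2.**

*(i) In every game, the equilibrium detection functions form a nonempty complete lattice under the coordinatewise order. The least one, $\pi^{\min}$, gives every type his highest equilibrium payoff, and the greatest one, $\pi^{\max}$, gives every type his lowest. Both are nondecreasing in $b$ and nonincreasing in $f$.*

*(ii) Algorithm 1 finds all NE, as a disjoint union of at most $(e(m+3)n)^m$ convex sets, in time $(e(m+3)n)^m\,{\rm poly}(L)$.*

*(iii) Fix $b$ and $c$. The NE set is the product of a polytope of attacker profiles and a polytope of detection functions for every $(R,f)$ if and only if $(b,c)$ is concordant.*

*(iv) Fix $b$ and $c$. If $(b,c)$ is weakly concordant, the NE is unique for all $(R,f)$ outside finitely many hyperplanes. Otherwise, there are several equilibrium detection functions for all $(R,f)$ in a nonempty open set.*

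The intuition is that stricter screening of one vector pushes attackers to the others, where screening then becomes more worthwhile. This complementarity produces the lattice. Around a discordant cycle, the displaced attackers can create enough load to justify the screening that displaced them, which produces several equilibria.

### A. Order structure of the equilibria

Call $\pi$ *justified* if some response to it satisfies (1), and *sufficient* if some response to it satisfies (2).

**Lemma 1.** *Let $\alpha,\alpha'$ be responses to $\pi,\pi'$. Put $X=\{v:\pi_v\ge\pi'_v\}$ and $Y=\mathcal V\setminus X$. There are responses $\alpha^\vee$ to $\pi\vee\pi'$ and $\alpha^\wedge$ to $\pi\wedge\pi'$ such that, for all $i$,*
$$\alpha^\vee_{iv}\ge\alpha_{iv},\ \ \alpha^\wedge_{iv}\le\alpha'_{iv}\quad(v\in X),\qquad \alpha^\vee_{iv}\ge\alpha'_{iv},\ \ \alpha^\wedge_{iv}\le\alpha_{iv}\quad(v\in Y).$$

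*Proof.* Fix a type $i$, with best payoffs $u_i$ against $\pi$ and $u_i'$ against $\pi'$. His best payoff is $\max(u_i,u_i')$ against $\pi\wedge\pi'$, and at most $\min(u_i,u_i')$ against $\pi\vee\pi'$.

Suppose that $u_i>u_i'$. Every $v$ in the support of $\alpha_i$ then has $\pi_v<\pi'_v$, so $\alpha_i$ vanishes on $X$. Take $\alpha_i^\wedge=\alpha_i$. The vectors of $Y$ used by $\alpha_i'$ still pay $u_i'$ against $\pi\vee\pi'$, so they remain optimal. To form $\alpha_i^\vee$, keep the mass of $\alpha'_i$ on $Y$ and put the rest on any optimal vector.

If $u_i\le u_i'$, then $\alpha_i'$ vanishes on $Y$ by the same reasoning. Take $\alpha_i^\wedge=\alpha_i'$, and form $\alpha_i^\vee$ in the same way from the mass of $\alpha_i$ on $X$. ∎

**Lemma 2.** *A justified and sufficient $\pi$ is an equilibrium detection function.*

*Proof.* Otherwise, the polytope of load vectors of responses to $\pi$ is disjoint from the closed convex set of all $\ell\in\mathbb R^{\mathcal V}$ satisfying (1) and (2). Strict separation gives a vector $y$, with $y_v\ge0$ where $\pi_v=0$ and $y_v\le0$ where $\pi_v=1$, such that
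$$h(y):=\min_{\alpha}\ y\cdot\ell(\alpha)>y\cdot f .$$
Here $\alpha$ ranges over the responses to $\pi$.

If $T_i$ is the set of optimal vectors of type $i$, then $h(y)=\sum_i\min_{v\in T_i}b_{iv}y_v$. A minimum commutes with the nondecreasing maps $t\mapsto t\vee0$ and $t\mapsto t\wedge0$. Hence $h(y)=h(y\vee0)+h(y\wedge0)$.

The vector $y\vee 0$ is supported where $\pi_v<1$, so sufficiency gives $h(y\vee0)\le(y\vee0)\cdot f$. The vector $y\wedge0$ is supported where $\pi_v>0$, so justification gives $h(y\wedge0)\le(y\wedge0)\cdot f$. Adding these gives a contradiction. ∎

**Lemma 3.** *If $\underline\pi$ is justified, $\overline\pi$ is sufficient and $\underline\pi\le\overline\pi$, then an equilibrium detection function lies between them.*

*Proof.* Restrict the defender to the box $[\underline\pi,\overline\pi]$, whose vertices serve as her pure strategies. Nash's theorem gives $\pi$ in the box and a response $\alpha$ such that $\ell_v(\alpha)\ge f_v$ where $\pi_v>\underline\pi_v$, and $\ell_v(\alpha)\le f_v$ where $\pi_v<\overline\pi_v$.

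Apply Lemma 1 to $(\underline\pi,\pi)$, using a response that justifies $\underline\pi$ and the response $\alpha$. Here $X=\{v:\pi_v=\underline\pi_v\}$, so $\alpha^\vee$ justifies $\pi$. Similarly, Lemma 1 applied to $(\pi,\overline\pi)$ gives a response $\alpha^\wedge$ showing that $\pi$ is sufficient. Lemma 2 completes the proof. ∎

*Proof of Theorem 2(i).* The set of justified functions contains $0$. It is closed, since a limit of responses is a response to the limit. It is stable under $\vee$ by Lemma 1, and hence under arbitrary suprema. Likewise, the set of sufficient functions contains $\mathbf 1$ and is stable under arbitrary infima.

Take any set of equilibrium detection functions, possibly empty. Its supremum $\underline\pi$ is justified. Let $\overline\pi$ be the least sufficient function above $\underline\pi$. The equilibrium function given by Lemma 3 is sufficient, so it equals $\overline\pi$. Thus $\overline\pi$ is the least upper bound of the given set among equilibrium functions, and these form a complete lattice.

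The same argument shows that $\pi^{\min}$ is the least sufficient function and that $\pi^{\max}$ is the greatest justified function. Raising $b$ or lowering $f$ shrinks the sufficient set and enlarges the justified set, so both extremes weakly rise. Finally, each type's best payoff is nonincreasing in $\pi$. ∎

### B. Finding all equilibria

**Algorithm 1: Enumeration of the NE**

1. Start with the single cell $\mathbb R^m$.
2. For each affine function $\varphi$ among $s_{iv}$, $s_{iv}-1$ and $s_{iv}-s_{jv}$ with $i<j$, split every cell into its nonempty parts where $\varphi<0$, $\varphi=0$ and $\varphi>0$.
3. For each final cell $F$ on which all scores are at most $1$, pick $u\in F$. If $A(u)\neq\emptyset$, output $A(u)\times\{\pi^{u'}:u'\in F\}$.

*Proof of Theorem 2(ii).* On a final cell, the constraints defining $A(u)$ do not change and $u\mapsto\pi^u$ is affine. So the outputs are convex, and their union is the NE set by Theorem 1. They are disjoint because a NE determines $u$.

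Step 2 uses $H=nm(m+3)/2$ hyperplanes. An arrangement of $H$ hyperplanes in $\mathbb R^m$ has at most
$$\sum_{k\le m}2^k\binom Hk\le(2eH/m)^m=(e(m+3)n)^m$$
faces of all dimensions. Each test made by the algorithm is a linear program of polynomial size. ∎

### C. Interchangeability and uniqueness

Take two NE $(\alpha,\pi)$ and $(\alpha',\pi')$ with attacker payoffs $u$ and $u'$. Put $d_v=\pi'_v-\pi_v$ and $d_i=u_i-u_i'$. Draw an arc $i\to v$ if $\alpha'_{iv}>0$, and an arc $v\to i$ if $\alpha_{iv}>0$. Optimality of the responses gives
$$d_i\ge c_{iv}d_v\ \text{ on arcs } i\to v,\qquad c_{iv}d_v\ge d_i\ \text{ on arcs } v\to i. \tag{4}$$
Call an arc *tight* if equality holds. This means that $v$ is optimal for type $i$ against both $\pi$ and $\pi'$. Let $S$ be the set of types and vectors with $d>0$.

**Lemma 4.** *No arc enters $S$ from outside. Every directed cycle in $S$ has $c(\gamma)\le1$, with equality exactly when all its arcs are tight. If every directed cycle in $S$ also has $b(\gamma)\le1$, then:*

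*(a) no arc leaves $S$, and $\ell_v(\alpha)=\ell_v(\alpha')=f_v$ for all $v\in S$;*

*(b) there are positive labels $\mu$ on $S$ with $\mu_i=b_{iv}\mu_v$ on every arc in $S$;*

*(c) every arc in $S$ lies on a directed cycle with $b(\gamma)=1$.*

*Proof.* The first claim is immediate from (4), and the second follows by multiplying (4) around the cycle.

Give an arc $i\to v$ the weight $b_{iv}$, and an arc $v\to i$ the weight $1/b_{iv}$. Label each node of $S$ with the largest product of weights along a directed walk in $S$ starting there, where the empty walk has product $1$. The labels are finite by hypothesis. Put $\mu=0$ outside $S$.

Since no arc enters $S$, we have $\mu_i\ge b_{iv}\mu_v$ on all arcs $i\to v$, and $b_{iv}\mu_v\ge\mu_i$ on all arcs $v\to i$. Therefore
$$\sum_v\mu_v\ell_v(\alpha')\le\sum_i\mu_i\le\sum_v\mu_v\ell_v(\alpha).$$
For $v\in S$ we have $\pi'_v>0$ and $\pi_v<1$, so $\ell_v(\alpha')\ge f_v\ge\ell_v(\alpha)$. All these inequalities must then be equalities, including those on the arcs. This proves (a) and (b).

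Finally, put flow $\mu_i\alpha'_{iv}$ on $i\to v$ and flow $\mu_i\alpha_{iv}$ on $v\to i$. Inflow and outflow both equal $\mu_i$ at a type and $\mu_vf_v$ at a vector. This is a circulation that is positive on every arc in $S$, so each such arc lies on a directed cycle. That cycle has $b(\gamma)=1$ by (b). ∎

*Proof of sufficiency in Theorem 2(iii).* Under concordance, $c(\gamma)\le1$ implies $b(\gamma)\le1$, so (a)–(c) hold. The cycles in (c) have $c(\gamma)=1$, so every arc touching $S$ is tight. Exchanging the two equilibria gives the same conclusions on $\{d<0\}$. Arcs with $d=0$ at both ends are also tight.

Thus $\alpha'$ is a response to $\pi$. It satisfies (1) and (2) for $\pi$, because each $v$ has $\pi_v=\pi_v'$ or $\ell_v(\alpha')=f_v$. So $(\alpha',\pi)$ is a NE. It follows that, for any one NE $(\alpha^0,\pi^0)$, the NE set equals
$$\{\alpha:(\alpha,\pi^0)\text{ is a NE}\}\times\{\pi:(\alpha^0,\pi)\text{ is a NE}\}. \tag{5}$$
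Definition 1 describes each factor by polynomially many linear inequalities. ∎

Appendix A proves necessity in (iii), together with part (iv).

### D. Computation with many types

Algorithm 1 is exponential in $m$. A single equilibrium can be found much faster.

**Theorem 3.**

*(i) An exact NE of any game can be computed deterministically in time $L^{O(\log^2(m+1))}$. For concordant games, a description of all NE can be computed in the same time.*

*(ii) Suppose that $c_{iv}=x_iy_v$, as is the case when each type has a constant detection cost. Then, for arbitrary $R$, $b$ and $f$, exact NE with detection functions $\pi^{\min}$ and $\pi^{\max}$ can be computed in time ${\rm poly}(L)$.*

The proof, in Appendix B, builds an order-preserving map on the $m$ attacker payoffs and rounds one of its approximate fixed points. To select an extreme equilibrium, it perturbs the rewards in the direction $\pm\ln b$.

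Under the hypothesis of (ii), uniqueness of the equilibrium detection function is therefore decidable in polynomial time. The next theorem shows that this tractability is lost under arbitrarily small variations of the costs. It also shows that the exponent in Theorem 2(ii) has the right order.

**Theorem 4.** *Fix a rational $\rho\in(0,1)$, and consider games with all $c_{iv}\in\{1-\rho,1,1+\rho\}$.*

*(i) It is NP-complete to decide whether there is more than one equilibrium detection function.*

*(ii) Under the Exponential Time Hypothesis (ETH), this cannot be decided in time $\phi(m)L^{o(m)}$ for any function $\phi$.*

*(iii) For each $m=4k+1$ with $k\ge1$, and for arbitrarily large $n$, there is such a game whose NE set has more than $(n/(5m))^{(m-1)/4}$ connected components.*

The proof is in Appendix C.

## V. A Numerical Example

Two types and two vectors are enough to produce behavior that cannot occur in [1] or [2]. Let
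$$R=\begin{pmatrix}1&2\\2&1\end{pmatrix},\quad c=\begin{pmatrix}2&4\\4&2\end{pmatrix},\quad b=\begin{pmatrix}2&1\\1&2\end{pmatrix},\quad f=(3/2,\,3/2).$$
The cycle $(1,v_1,2,v_2)$ has $c(\gamma)=1/4$ and $b(\gamma)=4$.

Let $x_i$ be the probability that type $i$ plays $v_i$, and put $z=\pi-\frac12\mathbf 1$. Vector $v_1$ is optimal for type 1 when $z_1\le2z_2$, and $v_2$ is optimal for type 2 when $z_2\le 2z_1$. The loads are $\ell_1=1+2x_1-x_2$ and $\ell_2=1+2x_2-x_1$.

Suppose that $z_1>z_2$ at a NE. Then $\ell_1\ge3/2\ge\ell_2$, so $x_1>0$ and hence $z_2>0$. This forces $x_2=1$ and $\ell_2\ge2$, a contradiction. By symmetry $z_1=z_2$, and the three possible signs give exactly three equilibria.

| $\pi$ | $(x_1,x_2)$ | Payoff of each type |
|---|---|---|
| $(0,0)$ | $(0,0)$ | $2$ |
| $(1/2,1/2)$ | $(1/2,1/2)$ | $0$ |
| $(1,1)$ | $(1,1)$ | $-1$ |

When nothing is flagged, each type takes his risky attack, on which a detection is worth too little to pay for the false alarms. When everything is flagged, each takes his cautious attack, on which a detection is worth enough. Both policies therefore appear optimal on the traffic that they induce.

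## VI. Concluding Remarks

Random thresholds and imitation of normal behavior do not depend on the zero-sum equivalence used in earlier work. Interchangeability is guaranteed exactly under concordance. In other games the defender may face an equilibrium selection problem, whose range is given by $\pi^{\min}$ and $\pi^{\max}$.

We have not obtained a polynomial-time algorithm for one equilibrium when both the detection costs and the number of types are unrestricted. Concordant games are a natural next case, since by (5) one equilibrium gives them all.

## Appendix

### A. End of the proof of Theorem 2

**Uniqueness in (iv).** Let $T(\pi)$ be the graph joining each type to his optimal vectors against $\pi$. Call $v$ a *boundary* vector if $\pi_v\in\{0,1\}$. We impose two conditions.

- **(G1)** For every $\pi$, the equations $u_i+c_{iv}\pi_v=R_{iv}$ indexed by the edges of $T(\pi)$ have linearly independent coefficient rows. The unknowns are the $u_i$ and the non-boundary $\pi_v$.
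- **(G2)** No connected subgraph $K$ with at least one edge has positive labels such that $\mu_i=b_{iv}\mu_v$ on its edges and $\sum_{v\in K}\mu_vf_v=\sum_{i\in K}\mu_i$.

There are finitely many choices of edges and boundary values. For each choice with dependent rows, solvability confines $R$ to a hyperplane. Labels on a connected graph are unique up to scale, so each $K$ excludes at most one hyperplane of vectors $f$. Hence both conditions hold outside finitely many hyperplanes.

The square coefficient matrix of a nontrivial cycle is singular when $c(\gamma)=1$. So by (G1), $T(\pi)$ contains no nontrivial cycle with $c(\gamma)=1$.

Take two NE and apply Lemma 4. A nontrivial directed cycle in $S$ with $c(\gamma)=1$ would be tight and hence lie in $T(\pi)$. So all nontrivial directed cycles in $S$ have $c(\gamma)<1$, and weak concordance gives $b(\gamma)\le1$.

Suppose that $S$ contains a vector, and let $K$ be its connected component in the graph of arcs. By (a) and (b),
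$$\sum_{v\in K}\mu_vf_v=\sum_{v\in K}\sum_i\mu_vb_{iv}\alpha_{iv}=\sum_{i\in K}\mu_i, \tag{6}$$
contrary to (G2). Hence $\pi'\le\pi$, and by symmetry $\pi'=\pi$.

The difference $\xi=\alpha'-\alpha$ is now supported on $T(\pi)$. It satisfies $\sum_v\xi_{iv}=0$ at each type, and $\sum_ib_{iv}\xi_{iv}=0$ at each non-boundary vector. By (G1), a component of $T(\pi)$ has no more edges than unknowns. So it is either a tree with at most one boundary vector, or it has one nontrivial cycle and no boundary vector.

Repeatedly removing non-boundary leaves shows that $\xi$ vanishes outside these cycles. If $\xi\neq0$ on a cycle $\gamma$, the equations around it give $b(\gamma)=1$. Its component then has positive labels with $\mu_i=b_{iv}\mu_v$, and (6) again contradicts (G2). Thus $\alpha'=\alpha$.

**Necessity in (iii).** Suppose that $(b,c)$ is not concordant. After reversing it if needed, some cycle has $c(\gamma)\le1\le b(\gamma)$, with at least one strict inequality. Index its types and vectors by $t$ modulo $k$, so that type $t$ is adjacent to vectors $t-1$ and $t$.

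Set $R_{iv}=c_{iv}/2$ on the edges of $\gamma$. Give each type outside $\gamma$ reward $0$ on vector $1$. Set all other rewards to $-2\max_{i,v}c_{iv}$, which makes those choices strictly dominated.

Choose $z_t>0$ with
$$c_{t,t}z_t=c(\gamma)^{1/k}c_{t,t-1}z_{t-1}\quad\text{for all }t,$$
scaled so that the largest, $z_r$, equals $1/2$. Let $\pi^0_t=1/2$ and $\pi^1_t=1/2+z_t$ on the cycle, with both functions zero elsewhere.

In the profile $\alpha^1$, type $t$ plays vector $t$. In $\alpha^0$, he plays vector $t-1$ with probability $\xi_t\in(0,1)$ and vector $t$ otherwise. The other types play vector $1$. These profiles are responses to $\pi^1$ and $\pi^0$ respectively.

Set $f_t=\ell_t(\alpha^0)$ on the cycle and $f_v=1$ elsewhere. Then $(\alpha^0,\pi^0)$ is a NE, and
$$\ell_t(\alpha^1)-f_t=b_{t,t}\xi_t-b_{t+1,t}\xi_{t+1}.$$
The ratios $b_{t,t}\xi_t/(b_{t+1,t}\xi_{t+1})$ can be given any positive values with product $b(\gamma)$. Make the ratio $b(\gamma)$ at $t=r$ and $1$ elsewhere. Since $\pi^1_r=1$, the pair $(\alpha^1,\pi^1)$ is also a NE.

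If $c(\gamma)<1$, then $\alpha^0$ is not a response to $\pi^1$. If $b(\gamma)>1$, then $(\alpha^1,\pi^0)$ violates (2). In either case, the NE set is not a product.

**Multiplicity in (iv).** If weak concordance fails, we can take $c(\gamma)<1<b(\gamma)$. Use the same construction, but make every ratio equal to $b(\gamma)^{1/k}$. Then $\alpha^1$ is the unique response to $\pi^1$, and it satisfies (1) strictly. So $\pi^1$ remains justified for all nearby $(R,f)$, and Lemma 3 with $\overline\pi=\mathbf 1$ gives an equilibrium function above it.

The $k$ indifference equations that determine $\pi^0$ are nonsingular because $c(\gamma)\ne1$. The $k$ load equations that determine $\xi$ are nonsingular because $b(\gamma)\neq1$. Both solutions lie in $(0,1)^k$, so all nearby games also have a NE close to $(\alpha^0,\pi^0)$. Its detection function is not above $\pi^1$. ∎

### B. Proof of Theorem 3

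We use two results from recent preprints. In both, the map is accessed only through evaluations.

- **(T)** [14, Theorem 1]. For $m\ge2$, a fixed point of an order-preserving self-map of $\{1,\dots,N\}^m$ can be found deterministically with $(\log N)^{O(\log^2m)}$ time and evaluations. For $m=1$, binary search suffices.
- **(C)** [15, Theorem 8], see also [16, Theorem 4.1]. If $F:[0,1]^m\to[0,1]^m$ is $(1-\delta)$-Lipschitz in the maximum norm, a point with $\|F(x)-x\|\le\delta$ can be found with time and evaluations polynomial in $m$ and $\log(1/\delta)$.

**Step 1: Rounding.** A *pattern* consists of a set $E$ of type–vector pairs and two sets $V_0,V_1\subseteq\mathcal V$. It defines the following linear system in $(u,\pi,\alpha)$:

- each $\alpha_i$ is a probability vector, and $\pi\in[0,1]^{\mathcal V}$;
- $s_{iv}(u)\le\pi_v$ with equality on $E$, and $\alpha_{iv}=0$ outside $E$;
- $\pi_v=0$ on $V_0$, and $\ell_v(\alpha)\ge f_v$ outside $V_0$;
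- $\pi_v=1$ on $V_1$, and $\ell_v(\alpha)\le f_v$ outside $V_1$.

The pattern *of* a triple consists of the support of $\alpha$ and the sets $\{\pi_v=0\}$ and $\{\pi_v=1\}$. Every solution of a pattern system is a NE, and every NE solves the system of its own pattern.

By the standard size and sensitivity bounds for linear programs [22, Chapter 10], there is a polynomial $Q=Q(L)$ with the following property.

**(R)** The coordinates of the vertices of every pattern system have denominators at most $2^Q$. If a point violates each constraint of such a system by at most $\tau\le2^{-Q}$, then the system has a solution within distance $2^Q\tau$ of that point.

Feasibility in (R) holds because the least possible maximum violation is the value of a linear program of polynomial size, and so is either $0$ or larger than $2^{-Q}$. The distance bound is [22, Theorem 10.5].

**Step 2: An order-preserving map.** Choose an integer $\Gamma\ge2$ with $O(L)$ bits such that $|R_{iv}|\le\Gamma$ and all $b_{iv},c_{iv},f_v$ lie in $[1/\Gamma,\Gamma]$. Put $\eta=2^{-Q}/(2\Gamma)$.

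For $u\in\mathbb R^m$, let $\theta_v$ be the unique solution of
$$\sum_i(s_{iv}(u)-\theta_v)^+=\eta f_v .$$
Let $\hat\pi_v(u)$ be the point of $[0,1]$ nearest to $\theta_v$, and put
$$\hat\alpha_{iv}(u)=\frac{(s_{iv}(u)-\hat\pi_v(u))^+}{\eta\, b_{iv}},\qquad M_i(u)=\sum_v\hat\alpha_{iv}(u).$$
These quantities can be computed exactly in polynomial time by sorting the scores. The pair $(\hat\alpha,\hat\pi)$ satisfies (1) and (2), because $\hat\pi_v>0$ implies $\hat\pi_v\le\theta_v$, and $\hat\pi_v<1$ implies $\hat\pi_v\ge\theta_v$.

The root $\theta_v$ is nondecreasing in the scores, and it shifts by $t$ when all scores at $v$ shift by $t$. So $\hat\pi_v$ is nondecreasing and 1-Lipschitz in the scores. It follows that $M_i$ is nondecreasing in $u_j$ for $j\ne i$, and is $\Lambda$-Lipschitz for $\Lambda=2n\Gamma^2/\eta$. Therefore
$$\Phi(u)=u+\frac{M(u)-\mathbf 1}{\Lambda}$$
is order-preserving on $\mathbb R^m$.

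At $u=3\Gamma\mathbf 1$ all scores are negative, so $M=0$. At $u=-3\Gamma\mathbf 1$ all scores are at least $2$, so $M\ge\mathbf 1$. Hence $\Phi$ maps the box $[-3\Gamma,3\Gamma]^m$ into itself.

Suppose that
$$\|\Phi(u)-u\|\le\eta/\Lambda. \tag{7}$$
Then $|M_i(u)-1|\le\eta$, so $\hat\alpha_{iv}\le2$. On the support of $\hat\alpha$ we have $0<s_{iv}-\hat\pi_v\le2\eta\Gamma$, and elsewhere $s_{iv}\le\hat\pi_v$. Thus $(u,\hat\pi,\hat\alpha)$ violates the system of its own pattern by at most $2^{-Q}$. By (R) that system is feasible, and linear programming returns an exact NE.

**Step 3: Proof of (i).** Put a grid of mesh at most $\eta/\Lambda$ on the box, with $2^{{\rm poly}(L)}$ points per side. Rounding $\Phi$ down gives an order-preserving self-map of the grid. Its fixed points satisfy (7), and (T) finds one in the stated time. For concordant games, (5) then gives all NE.

**Step 4: One equilibrium when $c_{iv}=x_iy_v$.** Divide the payoffs of each type $i$ by $x_i$ and apply Steps 1 and 2 to the resulting game, in which $c_{iv}=y_v$.

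For $t\ge0$, adding $t\mathbf 1$ to $u$ lowers all scores at $v$ by $t/y_v$, and lowers $\hat\pi_v$ by at most that amount. So $M$ does not increase, and $\Phi(u+t\mathbf 1)\le\Phi(u)+t\mathbf 1$. Together with monotonicity, this makes $\Phi$ 1-Lipschitz.

The map $(1-\delta)\Phi$ is then a contraction of the box, and it differs from $\Phi$ by at most $3\Gamma\delta$. Rescale the box to $[0,1]^m$ and take $\delta=\eta/(9\Gamma\Lambda)$. Then (C) gives a point satisfying (7), and hence an exact NE, in polynomial time.

**Step 5: The extreme equilibria.** For $\epsilon\in(0,1)$, compute rationals $\beta_{iv}$ with $|\beta_{iv}-\ln b_{iv}|\le\epsilon/4$. Use Step 4 to find a NE $(\tilde\alpha,\tilde\pi)$, with payoffs $\tilde u$, of the game
$$(R+\epsilon\beta,\ c,\ b,\ (1-\epsilon)f).$$

Let $(\alpha,\pi)$ be any NE of the original game, with payoffs $u$. Put $d_v=y_v(\pi_v-\tilde\pi_v)$, $d_i=\tilde u_i-u_i$ and $\mu=\exp(d/\epsilon)$. Optimality gives $d_i\ge d_v+\epsilon\beta_{iv}$ when $\alpha_{iv}>0$, and $d_i\le d_v+\epsilon\beta_{iv}$ when $\tilde\alpha_{iv}>0$. Therefore
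$$\sum_v\mu_v\ell_v(\alpha)\le e^{\epsilon/4}\sum_i\mu_i\le e^{\epsilon/2}\sum_v\mu_v\ell_v(\tilde\alpha). \tag{8}$$

If $d_v>0$, then (1) and (2) give
$$\ell_v(\alpha)-e^{\epsilon/2}\ell_v(\tilde\alpha)\ge f_v\bigl(1-e^{\epsilon/2}(1-\epsilon)\bigr)\ge\epsilon f_v/4.$$
The vectors with $d_v\le0$ contribute at most $2m\Gamma$ to the right side of (8). Hence $\mu_v\le8m\Gamma^2/\epsilon$ for all $v$, which gives
$$\pi\le\tilde\pi+\Gamma\epsilon\ln(8m\Gamma^2/\epsilon)\,\mathbf 1. \tag{9}$$
In particular, (9) holds for $\pi=\pi^{\max}$.

In the other direction, $(\tilde u,\tilde\pi,\tilde\alpha)$ violates the system of its own pattern in the original game by at most $2^{{\rm poly}(L)}\epsilon$. For small $\epsilon$, (R) gives an equilibrium function within $2^{{\rm poly}(L)}\epsilon$ of $\tilde\pi$, and $\pi^{\max}$ lies above it. So a choice $\epsilon=2^{-{\rm poly}(L)}$ ensures that
$$\|\pi^{\max}-\tilde\pi\|<2^{-2Q-1}.$$

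Take the pattern system of a NE with detection function $\pi^{\max}$. Every maximizer of $\sum_v\pi_v$ over this system has $\pi=\pi^{\max}$, and some vertex is a maximizer. Thus $\pi^{\max}$ has denominators at most $2^Q$, and continued fractions recover it from $\tilde\pi$. A linear program then gives a matching attacker profile.

For $\pi^{\min}$, solve instead the game $(R-\epsilon\beta,\,c,\,b,\,f/(1-\epsilon))$. The original game is obtained from this one by the perturbation above. So (9), with the roles exchanged, bounds its solution from above by $\pi^{\min}$ plus the same error. Property (R) gives the matching lower bound, and we round as before. ∎

### C. Proof of Theorem 4

A *median system* has variables $u_1,\dots,u_m$ and a bound $W>0$. Each variable $u_i$ has a list of $2q_i-1$ *terms*. At least $q_i$ of them are constants in $[-W,W]$. The others have the form $a+\lambda u_j$, with $j\ne i$ and $\lambda\in\{1-\rho,1,1+\rho\}$. A *solution* makes each $u_i$ equal to the median of its list, and so lies in $[-W,W]^m$.

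**Lemma 5.** *Given a median system with $m$ variables and $n$ terms, one can build in polynomial time a game with $m$ types, $n$ vectors and costs in $\{1-\rho,1,1+\rho\}$ whose equilibrium detection functions are in bijection with the solutions.*

*Proof.* Create one vector $v$ for each term. Its *owner* is the type $i$ in whose list it occurs. If the term is $a+\lambda u_j$, its *partner* is $j$. Put $f_v=1$. The entry of $b$ at $v$ is $q_i-\frac12$ for the owner and $2n^2$ for every other type. Rewards and costs are as follows.

| Role of the type | Reward | Cost |
|---|---|---|
| owner of a constant $a$ | $a$ | $C$ |
| owner of $a+\lambda u_j$ | $a+2\lambda W$ | $\lambda C$ |
| partner | $2W$ | $C$ |
| any other type | $-W-2C$ | $C$ |

Choose $C$ so that $(1-\rho)C$ exceeds $W$ plus the largest owner or partner reward. Then all scores are below $1$ when $u\ge-W\mathbf 1$. Dividing all rewards and costs by $C$ at the end gives the required costs without changing the NE.

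The choices in the last row are strictly dominated by a type's own constant vectors. Their scores are negative at any NE and at any solution. The difference between a term and its owner's variable $u_i$ has the same sign as the owner's score minus the partner's score. For a constant term, it has the sign of the owner's score.

*From equilibria to solutions.* Take a NE with payoffs $u$. Suppose that $u_i<-W$. Then all constant vectors of $i$ have $\pi_v>0$, and he alone must give each of them load at least $1$. This needs probability at least $q_i/(q_i-\frac12)>1$, which is impossible. So $u\ge-W\mathbf 1$, every $\pi_v$ is below $1$, and every load is at most $1$.

Type $i$ therefore puts probability at most $n/(2n^2)=1/(2n)$ on vectors that he does not own. Since $2q_i-1\le n$, the total load that he puts on his own vectors lies strictly between $q_i-1$ and $q_i$.

He thus uses at least $q_i$ of his own vectors. By Theorem 1, each of their terms is at least $u_i$. One of these terms is a constant, so $u_i\le W$. As this holds for every type, all partner scores are positive.

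If a term of $i$ exceeds $u_i$, his score at its vector is positive and strictly largest, so he alone gives it load $1$. There are therefore at most $q_i-1$ such terms. Hence $u_i$ is the median of his list.

*From solutions to equilibria.* Let $u$ be a solution and let $\theta\in[0,1]^m$. The owner $i$ gives a vector load $1$, $\theta_i$ or $0$, according as its term is above, equal to or below $u_i$. The partner, if there is one, completes the load to $1$. These loads satisfy (1), (2) and the support condition for $\pi^u$.

The total probability that type $i$ needs for these loads is continuous in $\theta$. When $\theta_i=0$, it is at most
$$\frac{q_i-1}{q_i-1/2}+\frac1{2n}<1.$$
When $\theta_i=1$, it is at least $q_i/(q_i-\frac12)>1$. By the Poincaré–Miranda theorem, some $\theta$ makes all these totals equal to $1$. So $A(u)\ne\emptyset$, and Theorem 1 gives the bijection. ∎

We now encode the following problem. We are given $k$ sorted integer lists $a_{t,-J}\le\dots\le a_{t,J}$, each of length $N=2J+1\ge3$. A *zero-sum choice* is a sequence $(j_1,\dots,j_k)$ with $\sum_ta_{t,j_t}=0$.

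**Step 1: Reading a choice from one number.** Put $\Delta=1+2\sum_t\max_j|a_{t,j}|$ and $\delta_t=\Delta N^{k-t}$ for $0\le t\le k$. Starting from $|w_0|\le\delta_0/2$ and $\sigma_0=0$, define the following medians of lists for $t=1,\dots,k$:
$$w_t={\rm med}\bigl\{(-1)^j(w_{t-1}-j\delta_t):|j|\le J\bigr\}, \tag{10}$$
$$\sigma_t={\rm med}\Bigl(\{\sigma_{t-1}+a_{t,j}:|j|\le J\}\cup\{w_{t-1}-(j+\tfrac12)\delta_t:-J\le j<J\}\Bigr). \tag{11}$$

If $|w_{t-1}|\le\delta_{t-1}/2$, then some $j_t$ with $|j_t|\le J$ satisfies $|w_{t-1}-j_t\delta_t|\le\delta_t/2$. The other $2J$ entries of (10) have absolute value at least $\delta_t/2$. Taken in order of $j$, their signs alternate, so exactly $J$ of them are positive. Hence
$$w_t=(-1)^{j_t}(w_{t-1}-j_t\delta_t),\qquad |w_t|\le\delta_t/2 . \tag{12}$$
The first group in (11) is a majority of its list, so $|\sigma_t|\le|\sigma_{t-1}|+\max_j|a_{t,j}|$. By induction, $\sigma_t$ and all entries of that group have absolute value below $\Delta/2$.

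Starting from $w_k=0$ and any choice $(j_1,\dots,j_k)$, run (12) backwards. Induction gives $|w_t|\le(\delta_t-\Delta)/2$ for all $t$. So the resulting $w_0$ is admissible and determines the choice uniquely. Thus the values $w_0$ for which $w_k=0$ are in bijection with the choices, and $\delta_0/2$ is not among them.

At such a value, the second group in (11) has $J-j_t$ entries at most $-\Delta/2$ and $J+j_t$ entries at least $\Delta/2$. The median of the $4J+1$ entries is therefore the $(J+j_t+1)$-th smallest entry of the first group, namely $\sigma_{t-1}+a_{t,j_t}$. It follows that the values $w_0$ with $w_k=\sigma_k=0$ are in bijection with the zero-sum choices.

**Step 2: Removing negative coefficients.** Introduce a variable $x$. For each $y\in\{w_t,\sigma_t:1\le t\le k\}$, introduce two variables $y^{(+)}$ and $y^{(-)}$, meant to equal $x+y$ and $x-y$. For $t=0$, use the abbreviations
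$$w_0^{(\pm)}=(1\pm\rho)x,\qquad\sigma_0^{(\pm)}=x,$$
which correspond to $w_0=\rho x$ and $\sigma_0=0$.

Each entry in the list for $y$ has the form $a\pm z$, where $z$ belongs to the previous stage. Put $a+z^{(\pm)}$ in the list of $y^{(+)}$, and $-a+z^{(\mp)}$ in the list of $y^{(-)}$.

Let $X=\delta_0/(2\rho)$ and $W=2X$. Pad each of these lists, of length $r$ say, with $r$ copies of $W$ and $r$ copies of $-W$. The constants become a majority, and the median is clipped to $[-W,W]$.

The list of $x$ consists of the four variables $w_k^{(\pm)},\sigma_k^{(\pm)}$, four copies of $X$ and one copy of $-X$. Its median is the largest of the four variables, clipped to $[-X,X]$. We have obtained a median system with
$$m=4k+1,\qquad n=(18N-6)k+9\le5mN .$$

Every solution has $|x|\le X$. For such $x$, the other equations force $y^{(\pm)}=x\pm y$, by induction on $t$. Indeed, medians commute with translation and negation, and the clipping has no effect because $|y|\le\delta_0/2\le X$. The remaining equation is
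$$x=\min\bigl(X,\ x+\max(|w_k|,|\sigma_k|)\bigr).$$
It holds exactly when $x=X$ or $w_k=\sigma_k=0$. By Step 1 and Lemma 5, the number of equilibrium detection functions of the resulting game is one plus the number of zero-sum choices.

**Step 3: Conclusion.** If all list entries are zero, there are exactly $N^k+1$ equilibrium detection functions. The NE set then has at least that many components. Since $N\ge n/(5m)$, this proves (iii).

Now take a Subset Sum instance with $\nu$ integers, and split them into $k$ nearly equal groups. List the subset sums of each group, repeating entries to reach length $N=2^{\lceil\nu/k\rceil}+1$. Subtract the target from every entry of the first list. A zero-sum choice exists exactly when the instance is solvable.

Taking $k=\nu$ proves NP-hardness. If two equilibrium detection functions exist, then two vertices of pattern systems (Appendix B, Step 1) have different $\pi$. They form a certificate of polynomial size, which completes the proof of (i).

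The textbook reduction from 3-SAT to Subset Sum uses two integers per variable and two per clause [24, Section 34.5.5]. With the sparsification lemma [23], ETH therefore gives a constant $\kappa>0$ such that Subset Sum cannot be solved in time $2^{\kappa\nu}$ times a polynomial in the input length. For constant $k$, our game has length $2^{\nu/k}$ times such a polynomial. An algorithm running in time $\phi(m)L^{o(m)}$ would contradict this bound once $k$ is large enough. This proves (ii). ∎
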